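# Gaussian and determinantal approximation in total variation for nonsmooth smoothing spline M-estimates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shang (2010) derived Bahadur type representations for smoothing spline M-estimates with nonsmooth losses, given consistency or a known rate. We approximate the distribution of such an estimate directly, jointly with the set of observations whose residuals fall on a kink of the loss. The loss is convex, with a piecewise smooth score that is constant on each side of a compact interval. The errors are independent, with bounded densities that are smooth and positive near that interval. After Gaussian noise of any fixed relative size is added to the estimate, the pair is close in total variation to a Gaussian linear smoother and an independent marked determinantal point process. Up to logarithms and explicit bias terms, the distance is at most of order $D\sqrt\ell$, where $D$ is the effective dimension and $\ell$ the largest leverage. This finite-sample bound holds for every design and every quadratic penalty with a polynomially bounded inverse. No eigenvalue decay, nonlattice condition or preliminary rate is needed. If the score has a jump, a well-conditioned null space is also allowed. For the median loss, the order $D\sqrt\ell$ cannot be improved over this class of penalties. The theory covers optimally tuned quantile smoothing splines of order $m>3d/2$ in $d$ variables under regular random designs. With iid errors, it yields studentized limit laws in which the number of interpolated observations replaces density estimation.

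**AMS subject classifications:** Primary 62G08, 62E17; secondary 62G20, 62G35, 60G55.

**Keywords and phrases:** Smoothing spline, M-estimate, quantile loss, total variation, determinantal point process, local limit theorem, effective dimension.

## 1. Introduction

Suppose that responses are observed at design points $x_1,\dots,x_n$ according to
$$Y_i=\theta_0(x_i)+e_i,\qquad i=1,\dots,n, \tag{1.1}$$
with independent errors. A random design is handled by conditioning on it. A smoothing spline M-estimate minimizes $\sum_i\rho(Y_i-\theta(x_i))+\lambda J(\theta)/2$, where $\rho$ is a loss and $J$ is a quadratic roughness penalty. We identify a function with its vector of values at the design points. The fitted vector $\hat\theta$ then minimizes
$$\sum_{i=1}^n\rho(Y_i-\theta_i)+\tfrac12\theta^T\Omega\theta,\qquad\theta\in\mathbb R^n, \tag{1.2}$$
where $\theta^T\Omega\theta$ is the least value of $\lambda J$ among functions that interpolate $\theta$. Thin-plate splines and kernel M-estimates also have this form.

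For smooth losses, the asymptotic theory goes back to Cox (1983) and Cox and O'Sullivan (1990). Shang and Cheng (2013) built pointwise and global inference on a functional Bahadur representation, and Hable (2012) proved asymptotic normality when the regularization does not vanish. For nonsmooth losses, Shang (2010) obtained Bahadur type representations in Sobolev norms. He assumed consistency and, for a discontinuous score, a known uniform rate, and he asked for a multivariate theory. Convergence rates are now available in considerable generality (Kalogridis, 2020, 2022, 2026). Distribution theory for the quantile loss has been developed mainly for local polynomial and series estimates; see, for example, Chao, Volgushev and Cheng (2017).

A discontinuous score adds a feature that smooth losses lack. Some residuals fall exactly on a kink of $\rho$, which is why the estimating equation in Shang (2010) can only be solved approximately. For the quantile loss these are the interpolated observations. Their number is the usual measure of model dimension in quantile smoothing (Koenker, Ng and Portnoy, 1994; Li, Liu and Zhu, 2007). A Bahadur representation is too coarse to locate them: for a sample quantile, neighboring observations are about $n^{-1}$ apart, while the remainder has order $n^{-3/4}$.

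We determine the joint distribution of the estimate and its kink set. The estimate behaves like a linear smoother applied to Gaussian data. The kink set behaves like an independent determinantal point process, thinned according to the jumps of the score, whose kernel is the symmetrized matrix of that same smoother. The error is bounded in total variation, in finite samples, in terms of the trace, the largest leverage and the bias of the smoother. The effective dimension may grow, and the design may be discrete or have any arithmetic structure. In this generality the dependence on trace and leverage is optimal up to logarithms.

The closest earlier work that we know is Portnoy (2012). He expanded the Koenker and Bassett (1978) density of an unpenalized regression quantile in fixed dimension, under a Cramér type condition on the design. Squared minors of the design matrix appear there as weights of the possible interpolated sets, so a determinantal law is implicit in that setting. Our main technical result is a local limit theorem in growing dimension that needs no such condition.

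Section 2 introduces the notation and assumptions, Section 3 states the results, and Section 4 gives examples. Section 5 describes the three tools behind the proofs, and Section 6 concludes. Appendices A and B prove the results of Sections 3 and 5, respectively.

## 2. Notation and assumptions

We take $n\ge3$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $G_E$ is the principal submatrix of $G$ indexed by $E$. For symmetric matrices, $\preceq$ is the semidefinite order and $\asymp$ means comparability up to constants in that order. The density of $N(0,H)$ is $\mathcal N_H$. Positive constants $c,C$ may change from line to line. They depend only on the loss, the constants in the assumptions, and the number $\sigma$ in Theorem 3.1.

**Assumption A.1.** *The loss $\rho$ is convex. Its score $\varphi=\rho'$ is nonconstant, has a bounded continuous derivative off a finite set, and is constant on each side of a compact interval $I_0=[t_-,t_+]$, which may be a single point.*

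Let $t_1,\dots,t_k$ be the jump points of $\varphi$, where $k\ge0$, and let $\Delta_1,\dots,\Delta_k$ be the jump sizes.

**Assumption A.2.** *The errors are independent, satisfy $\mathbb E\varphi(e_i)=0$, and have densities $f_i\le C$. On a fixed neighborhood of $I_0$, $f_i\ge c$ and $f_i'$ is Lipschitz with constant $C$.*

**Assumption A.3.** *For a fixed $A>0$, $\Omega\succeq n^{-A}I$.*

**Assumption A.3′.** *We have $k\ge1$. For a fixed $A>0$ and a fixed integer $q$, $\|\Omega\|\le n^A$, $\|\theta_0\|\le n^A$, and $\theta^T\Omega\theta\ge n^{-A}\|\theta\|^2$ whenever $\theta$ has at least $q$ zero coordinates.*

Assumption A.2 allows heteroscedastic errors and requires no moments. Assumption A.3 holds for the squared norm of any bounded, strictly positive definite kernel at distinct design points, provided that $\lambda\ge n^{-C}$. Assumption A.3′ covers the polynomial null space of a classical spline penalty. Under A.3′, $\hat\theta$ is any measurable minimizer.

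Put $\gamma_i=\int f_i\,d\varphi$ and $v_i=\mathbb E\varphi(e_i)^2$. Both lie in $[c,C]$. With $F=\operatorname{diag}(\gamma_i)$ and $V=\operatorname{diag}(v_i)$, define
$$R=(\Omega+F)^{-1},\qquad S=F^{1/2}RF^{1/2},\qquad \theta_\lambda=RF\theta_0,\qquad b=\theta_\lambda-\theta_0,$$
and let $\|y\|_\lambda^2=y^TR^{-1}y$. Thus $S$ is the symmetrized smoother matrix and $b$ is the smoothing bias. The effective dimension is $D=\operatorname{tr}S$, and the largest leverage is measured by $\ell=n^{-1}+\max_iS_{ii}$. Our error bound is
$$\varepsilon=\Gamma\eta\log n,\quad\text{where}\quad \Gamma=(1+D)\log n+\|b\|^2,\quad \eta=\sqrt{\ell\log n}+\|b\|_\infty . \tag{2.1}$$

The *kink sets* are $\hat K_j=\{i:Y_i-\hat\theta_i=t_j\}$, and $\hat K=(\hat K_1,\dots,\hat K_k)$. They will be compared with the following random sets. Let $E\subset\{1,\dots,n\}$ be the determinantal point process with kernel $S$, defined by $P(E'\subset E)=\det S_{E'}$ for all $E'$. Give each $i\in E$ an independent label $j\in\{0,\dots,k\}$, with probabilities
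$$p_{ij}=f_i(t_j)\Delta_j/\gamma_i\quad(j\ge1),\qquad p_{i0}=1-\sum_{j\ge1}p_{ij}.$$
Let $K_j$ consist of the points labelled $j$, and put $K=(K_1,\dots,K_k)$. Under A.3, with $G=\Omega^{-1}$, a set $E$ with labels $j(i)$ has probability
$$\mu(E)=\frac{\det G_E}{\det(I+FG)}\prod_{i\in E}\gamma_i\,p_{i,j(i)} . \tag{2.2}$$

We use Theorem 7 of Hough et al. (2006). It says that a determinantal process with a symmetric kernel can be drawn by retaining each eigenvector independently, with probability equal to its eigenvalue, and then sampling from the resulting projection kernel. In particular, its size is a sum of independent Bernoulli variables whose means are the eigenvalues.

Finally, let $g,g'$ be standard normal vectors, independent of each other and of everything else, and put
$$\theta^*=\theta_\lambda+RV^{1/2}g' .$$

## 3. Main results

Section 3.1 gives the approximation and a lower bound. Section 3.2 draws the consequences for inference. All proofs are in Appendix A.

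### 3.1. Approximation in total variation

**Theorem 3.1.** *Let Assumptions A.1–A.3 hold, and fix $\sigma>0$. Then*
$$d_{TV}\Big\{\big(\hat K,\ \hat\theta+\sigma R^{1/2}g\big),\ \big(K,\ \theta^*+\sigma R^{1/2}g\big)\Big\}\le C\varepsilon, \tag{3.1}$$
*where $K$ and $\theta^*$ are independent. If A.3′ replaces A.3, then (3.1) holds with right side $C(\varepsilon+e^{-cD})$.*

When $D\ge1$ and the bias terms in (2.1) do not dominate, $\varepsilon$ has order $D\sqrt\ell\,(\log n)^{5/2}$. The factor $D\sqrt\ell$ is unavoidable.

**Theorem 3.2.** *Let $\rho(s)=|s|/2$, let $\theta_0=0$, and let the errors be iid and satisfy A.2. For every large $n=n_1n_2$ with $n_2$ even, there is a matrix $\Omega$ satisfying A.3 with $A=3$ such that $D\asymp n_1$, $\ell\asymp1/n_2$ and*
$$d_{TV}(\hat K,K)\ge c\min\{1,D\sqrt\ell\}.$$

For balanced leverages, $\ell\asymp D/n$, and negligible bias, the threshold for an approximation valid over all these penalties is therefore $D\approx n^{1/3}$, up to logarithms.

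**Remark 3.1.** No noise is added to $\hat K$ in (3.1), so the bound applies to every statistic of the kink sets. Some smoothing of $\hat\theta$ is necessary. For the quantile loss at level $\tau$, each observation that is not interpolated makes a coordinate of $\Omega\hat\theta$ equal to $\tau$ or $\tau-1$. Under A.3 this has probability zero for $\theta^*$.

**Remark 3.2.** Theorem 3.4 of Shang (2010) takes a uniform rate as an input. Here consistency and rates are consequences. The proof bounds an exact density from below on a set that is typical for the approximating law. Both laws have mass one, so nothing needs to be known about the estimate beforehand. Unlike Shang, we require a convex loss.

### 3.2. Gaussian representation and inference

Call a sequence of problems *regular* if $\varepsilon\to0$ and either A.1–A.3 hold with fixed constants, or A.1, A.2 and A.3′ hold with fixed constants and $D\to\infty$.

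**Corollary 3.3.** *For a regular sequence, the data and $(K,\theta^*)$ can be defined on one probability space so that $P(\hat K=K)\to1$ and*
$$|\hat\theta-\theta^*|_n=o_p\big(\mathbb E|R^{1/2}g|_n\big)$$
*for every nonrandom sequence of seminorms $|\cdot|_n$. In particular, if the nonrandom vectors $w=w_n\ne0$ satisfy*
$$w^TRw\le C\|Rw\|^2, \tag{3.2}$$
*then $w^T(\hat\theta-\theta_\lambda)/\|V^{1/2}Rw\|\to N(0,1)$ in distribution.*

Let $N=\sum_j|\hat K_j|$. Define $S_+$ by $(S_+)_{ii'}=\{(1-p_{i0})(1-p_{i'0})\}^{1/2}S_{ii'}$, and put $s_n^2=\operatorname{tr}(S_+-S_+^2)$.

**Corollary 3.4.** *Consider a regular sequence with $s_n\to\infty$.*

*(i) $(N-\operatorname{tr}S_+)/s_n\to N(0,1)$ in distribution.*

*(ii) Let $\rho$ be the quantile loss at level $\tau$, and let the errors be iid with density $f$. With probability tending to one, the equation*
$$\operatorname{tr}\{\hat f(\Omega+\hat fI)^{-1}\}=N$$
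*has a unique solution $\hat f>0$. For $w$ as in (3.2),*
$$\left(s_n\log\frac{\hat f}{f(0)},\ \ \frac{w^T(\hat\theta-\theta_\lambda)}{\sqrt{\tau(1-\tau)}\,\|(\Omega+\hat fI)^{-1}w\|}\right)\to N(0,I_2)$$
*in distribution.*

The fit thus determines its own standard error through the number of observations that it interpolates. No second bandwidth and no resampling are involved.

## 4. Examples

**Example 4.1 (losses).** For the quantile loss, $\varphi(s)=\tau-1(s<0)$, $\gamma_i=f_i(0)$ and $p_{i1}=1$. The interpolated observations are approximated by the determinantal process with kernel $S$ itself. For $\rho(s)=(|s|-t)_+$, the same process approximates the observations on the two edges of the tube. Each is assigned to an edge with probabilities proportional to $f_i(\pm t)$. For the sum of a quantile loss and a Huber loss, the process is thinned with $0<p_{i1}<1$. For Huber's loss alone, $k=0$ and (3.1) is a Gaussian approximation under A.3.

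**Example 4.2 (smoothing splines in $d$ variables).** Let the $x_i$ be iid on $[0,1]^d$, with a density bounded away from zero and infinity. Let
$$J(\theta)=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_{[0,1]^d}(\partial^\alpha\theta)^2,\qquad\lambda=nh^{2m}.$$
Assume A.1 with $k\ge1$, assume A.2 given the design, and let $\theta_0\in H^m([0,1]^d)$. Suppose that
$$m>3d/2,\qquad n^{c-1/(3d)}\le h\le Cn^{-1/(2m+d)} . \tag{4.1}$$
This includes the cubic smoothing spline at the optimal rate $h\asymp n^{-1/5}$. We verify the hypotheses of both corollaries on a set of designs whose probability tends to one.

On such a set, each cube of side $t\ge n^{-1/(2d)}$ contains between $cnt^d$ and $Cnt^d$ design points. On a cube of side $t$, a function $\theta$ is uniformly within $Ct^{m-d/2}J(\theta)^{1/2}$ of a polynomial of degree less than $m$. That polynomial exceeds half of its maximum modulus on a subcube of side $ct$. Hence, when $t$ is a fixed multiple of $h$,
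$$\sup_x\theta(x)^2\le C\Big\{(nt^d)^{-1}\sum_i\theta(x_i)^2+t^{2m-d}J(\theta)\Big\}. \tag{4.2}$$
Since $R_{ii}=\max_\theta\theta_i^2/\|\theta\|_\lambda^2$, this inequality and a bump of width $h$ give $R_{ii}\asymp(nh^d)^{-1}$ and $D\asymp h^{-d}$. Also $\|b\|_\lambda^2\le\theta_0^T\Omega\theta_0\le Cnh^{2m}$, so $\|b\|_\infty\le Ch^{m-d/2}$. Therefore
$$\varepsilon\le C\{(nh^{3d})^{-1/2}+h^{m-3d/2}\}(\log n)^{5/2}\to0 .$$

For A.3′, let $q$ be the dimension of the polynomials of degree less than $m$. The Vandermonde determinant of $q$ points is a nonzero polynomial in their coordinates. Its modulus is therefore below $t$ with probability at most $Ct^c$. By a union bound, we may assume that all these determinants exceed $n^{-C}$ in modulus. A function vanishing at $q$ design points then satisfies $\sup\theta^2\le n^CJ(\theta)$. We may also assume that the points are $n^{-3}$-separated, and interpolation by disjoint bumps gives $\|\Omega\|\le n^C$.

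Next, (3.2) holds for evaluation at any design point. Let $y$ be column $i$ of $R$, so that $y_i=\|y\|_\lambda^2=R_{ii}$. Apply (4.2) to its spline interpolant with $t/h$ a small constant. The second term is at most $R_{ii}^2/2$, which gives $\|y\|^2\ge cR_{ii}$.

Finally, dividing $\lambda$ by a large constant $a$ at least doubles $D$, but increases it by at most $(a-1)\operatorname{tr}(S-S^2)$. Since $c\le1-p_{i0}\le1$, we have $s_n^2\ge c\operatorname{tr}(S-S^2)$. Hence $s_n^2\asymp h^{-d}$.

If in addition $nh^{2m}\to0$, which is compatible with (4.1), the bias is negligible. For the quantile loss with iid errors, Corollary 3.4 then gives asymptotically exact confidence intervals for $\theta_0(x_i)$.

## 5. Theoretical framework

Throughout this section A.1–A.3 hold, $G=\Omega^{-1}$ and $\sigma^2\le1/2$. The propositions are proved in Appendix B.

### 5.1. The exact distribution

Let $\mathcal G=\{(r,a):a\in\partial\rho(r)\}$ be the graph of $\varphi$ with its jumps filled in. With $\hat r=Y-\hat\theta$ and $\hat a=\Omega\hat\theta$, optimality in (1.2) means that $(\hat r_i,\hat a_i)\in\mathcal G$ for all $i$. The increments of the two coordinates define measures $dr$ and $da$ on $\mathcal G$. A point of $\mathcal G$ has label $j$ if $r=t_j$, and label 0 otherwise.

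For a labelled set $E$ with $\mu(E)>0$, define a product law $P_E$ for $(r_i,a_i,\beta_i)_{i\le n}$ as follows.

- If $i\notin E$, then $(r_i,a_i)$ has law $f_i(r)\,dr$.
- If $i\in E$ has label $j$, then $(r_i,a_i)$ has law $f_i(r)\,da/(\gamma_ip_{ij})$ on the points labelled $j$.
- The $\beta_i$ are independent fair signs. They serve only to keep a covariance matrix nonsingular.

We write $\mathbb E_E$ for expectation under $P_E$. Residuals above $t_+$ are recorded as $+\infty$, and those below $t_-$ as $-\infty$. This does not affect $a_i$. Put
$$l_i(u)=(1-\beta_i\tanh u)\times\begin{cases}f_i(r_i+u)/f_i(r_i),&r_i\in I_0,\\ P(e_i>t_++u)/P(e_i>t_+),&r_i=+\infty,\\ P(e_i<t_-+u)/P(e_i<t_-),&r_i=-\infty,\end{cases}$$
and let $s_i=-l_i'(0)$ and $W_i=(a_i,s_i)$. The vectors $W_i$ are uniformly bounded.

**Proposition 5.1.** *(i) On an enlarged probability space there are signs $\hat\beta_i$ and a labelled set $\hat E$ whose points with label $j\ge1$ form $\hat K_j$. On the event $\{\hat E=E\}$, the law of $(\hat r,\hat a,\hat\beta)$ is*
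$$\mu(E)\det(I+FG)\prod_{i=1}^nl_i(u_i)\,dP_E,\qquad u=Ga-\theta_0 . \tag{5.1}$$

*(ii) Under $P_\emptyset$, $W_i$ has mean zero and covariance $\Sigma_i=\begin{pmatrix}v_i&\gamma_i\\ \gamma_i&\mathcal I_i\end{pmatrix}\asymp I_2$. For $|u|\le c$,*
$$\log l_i(u)=-s_iu-\tfrac12\mathcal I_iu^2+m_i(u)+O(|u|^3), \tag{5.2}$$
*where $\mathbb E_\emptyset m_i(u)=0$, $m_i(0)=0$ and $|m_i'(u)|\le C|u|$.*

Formula (5.1) extends the Koenker–Bassett density to penalized estimates and general scores. A related connection between linear programs and determinantal sampling is used by Gautier, Bardenet and Valko (2017).

### 5.2. The Gaussian comparison

We regard $w=(a,s)\in\mathbb R^{2n}$ either as two $n$-vectors or as $n$ pairs $w_i$, and put $\|w\|_\infty=\max_i|w_i|$. Let $\Sigma=\bigoplus_i\Sigma_i$, $\mathcal I=\operatorname{diag}(\mathcal I_i)$ and $u(w)=Ga-\theta_0$. The quadratic part of (5.2) leads to
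$$\mathcal L(w)=\det(I+FG)\exp\{-s^Tu(w)-\tfrac12u(w)^T\mathcal Iu(w)\}.$$
Define a linear map $Q$ and symmetric matrices $B,H$ by
$$Qw=\sigma^{-1}(R^{-1/2}Ga,\ R^{1/2}s),\qquad H=(B^{-1}+\Sigma)^{-1},$$
$$w^TBw=2s^TGa+(Ga)^T\mathcal IGa+\|Qw\|^2 .$$
The density of $N(z,(\Sigma^{-1}+B)^{-1})$ with respect to $N(0,\Sigma)$ is
$$\Lambda_z(w)=\det(I+\Sigma B)^{1/2}\exp\{-\tfrac12(w-z)^TB(w-z)+z^T\Sigma^{-1}w-\tfrac12z^T\Sigma^{-1}z\}.$$

**Proposition 5.2.** *(i) We have $B\succeq Q^TQ/2$, $B\asymp\operatorname{diag}(G+G^2,R)$, $H\preceq C\operatorname{diag}(R,R)$ and $\log\det(I+\Sigma B)\le C\Gamma$.*

*(ii) $\mathcal L\mathcal N_\Sigma$ is the density of a Gaussian vector $W^*=(a^*,s^*)$, and $Ga^*$ is distributed as $\theta^*$. Let $U^*$ be $QW^*$ plus an independent standard normal vector. Let $p^*$ be its density, and put $z(U)=\mathbb E(W^*\mid U^*=U)$. Then*
$$\mathcal L(w)\,\mathcal N_I(U-Qw)=p^*(U)\,\Lambda_{z(U)}(w). \tag{5.3}$$

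*(iii) With probability at least $1-C/n$, $z=z(U^*)$ satisfies*
$$\|z\|_\infty+\|u(z)\|_\infty\le C\eta,\qquad\|z\|^2+\|u(z)-b\|_\lambda^2\le C\Gamma . \tag{5.4}$$

### 5.3. A local limit theorem for arbitrary designs

If $W$ had law $N(0,\Sigma)$, then $\Lambda_z(W)$ would have mean one. Because $B$ can have very large eigenvalues, the corresponding statement under $P_E$ is a local limit theorem. It can fail for a particular $E$, since the $a_i$ with $i\notin E$ may be lattice variables. It holds for most sets drawn from the determinantal process.

**Proposition 5.3.** *Fix $C_1$. There are constants $c,C$ such that the following holds when $\varepsilon\le c$. There are numbers $\varepsilon_E\ge0$ with $\sum_E\mu(E)\varepsilon_E\le C\varepsilon$ such that*
$$|\mathbb E_E\Lambda_z(W)-1|\le C(\varepsilon+\varepsilon_E)$$
*whenever $\varepsilon_E\le c$, $|E|\le2\Gamma$, $\|z\|_\infty\le C_1\eta$ and $\|z\|^2\le C_1\Gamma$.*

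The Fourier integral for this expectation may have exponentially many peaks away from the origin. We show that the few continuous variables $a_i$, $i\in E$, damp all of them at once.

## 6. Conclusion and future work

Under the assumptions of Section 2, and when $\varepsilon$ is small, a nonsmooth penalized M-estimate has a nearly Gaussian fitted vector and a nearly independent determinantal kink set. Both are governed by the matrix $R$.

Three questions remain. First, Theorem 3.2 concerns the worst penalty, and a particular spline penalty may allow a wider range than (4.1). Second, we have taken $\lambda$ to be nonrandom given the design. A joint approximation over $\lambda$ would describe selection criteria based on $N$. Third, the proof uses convexity to make the change of variables behind (5.1) one-to-one, so it does not cover redescending scores.

## Appendix A: Proofs of the results in Section 3

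We use the functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26). Let the processes $(X_{i,u})_u$ be independent over $i$, and let $X_{i,u}$ lie in a nonrandom interval of length $c_{i,u}$. Then $\Upsilon=\sup_u\sum_iX_{i,u}$ satisfies
$$P(\Upsilon\ge\mathbb E\Upsilon+t)\le\exp\Big\{-t^2\Big/\Big(4\sup_u\sum_ic_{i,u}^2\Big)\Big\}. \tag{A.1}$$

**Proof of Theorem 3.1 under A.3.** We may assume that $\varepsilon$ is smaller than any given constant. Adding independent noise does not increase total variation, so we may also assume that $\sigma^2\le1/2$. Note that $\varepsilon\ge n^{-1/2}$.

Form $\hat W$ from the variables in Proposition 5.1, and let $\hat U$ be $Q\hat W$ plus an independent standard normal vector. Multiplying the first half of $\hat U$ by $\sigma R^{1/2}$ gives $\hat\theta+\sigma R^{1/2}g$, and similarly for $U^*$. It therefore suffices to compare the law of $(\hat E,\hat U)$ with $\mu(E)p^*(U)\,dU$. By (5.1), the former has density
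$$\hat p(E,U)=\mu(E)\,\mathbb E_E\Big[\det(I+FG)\prod_il_i(u_i)\ \mathcal N_I(U-QW)\Big],\qquad u=u(W).$$

Call $(E,U)$ typical if $|E|\le2\Gamma$, $\varepsilon_E\le c$, and $z=z(U)$ satisfies (5.4). Under $\mu$ we have $\mathbb Ee^{|E|}\le e^{(e-1)D}$. By Markov's inequality and Propositions 5.2 and 5.3, the atypical pairs have $\mu p^*$-mass at most $C\varepsilon$.

Fix a typical pair. For constants $M,M'$ chosen below, put
$$\mathcal U=\{y:\|y-b\|_\lambda^2\le M\Gamma,\ \|y\|_\infty\le M\eta\},\qquad\Upsilon=\sup_{y\in\mathcal U}\sum_{i\notin E}\{-m_i(y_i)\},$$
and let $\mathcal A=\{u\in\mathcal U,\ \Upsilon\le M'\Gamma\eta\}$. Every $y\in\mathcal U$ has $\|y\|^2\le C\Gamma$. By (5.2), on $\mathcal A$,
$$\det(I+FG)\prod_il_i(u_i)\ge e^{-C\Gamma\eta}\mathcal L(W).$$
Together with (5.3), this gives
$$\hat p(E,U)\ge\mu(E)p^*(U)\,e^{-C\Gamma\eta}\,\mathbb E_E[\Lambda_z(W);\mathcal A]. \tag{A.2}$$
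The next three claims show that $\mathbb E_E[\Lambda_z(W);\mathcal A^c]\le C/n$.

*Claim I: for large $M$, $\mathbb E_E[\Lambda_z(W);\|u-b\|_\lambda^2>M\Gamma]\le1/n$.*

Proposition 5.2(i) and Hoeffding's lemma give
$$\Lambda_z(W)\le\exp\{C\Gamma-c\|u-u(z)\|_\lambda^2+z^T\Sigma^{-1}W\},\qquad\mathbb E_Ee^{2z^T\Sigma^{-1}W}\le e^{C\Gamma}. \tag{A.3}$$
In the second bound, the coordinates in $E$ contribute at most $C|E|\eta$ to the exponent. The claim follows from (5.4) and $\Gamma\ge\log n$.

*Claim II: for large $M$, $\mathbb E_E[\Lambda_z(W);\|u\|_\infty>M\eta]\le C/n$.*

Fix $i$. We have $u_i-u(z)_i=x^T(W-z)$, where $x=(G_{\cdot i},0)$. By Proposition 5.2(i),
$$x^TB^{-1}x\le C\{G(I+G)^{-1}\}_{ii}\le C\ell .$$
Put $x'=(\Sigma^{-1}+B)^{-1}x=\Sigma y$, where $y=HB^{-1}x$. Then $x^Tx'\le C\ell$. Since $H\preceq B$, we also have $y^TH^{-1}y\le C\ell$. It follows that $\|x'\|^2\le C\ell$ and $\|x'\|_\infty\le C\ell$.

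Completing the square gives
$$\Lambda_z(w)\,e^{tx^T(w-z)}=e^{t^2x^Tx'/2}\,\Lambda_{z+tx'}(w).$$
For $t=\pm(\log n/\ell)^{1/2}$, the vector $z+tx'$ meets the conditions of Proposition 5.3 with a constant $C_1$ that does not depend on $M$. We use this $C_1$ throughout. The right side then has expectation at most $Cn^C$. Markov's inequality, a union bound over $i$ and (5.4) prove the claim.

*Claim III: given $M$, for large $M'$, $\mathbb E_E[\Lambda_z(W);\Upsilon>M'\Gamma\eta]\le1/n$.*

Each $m_i$ is $C\eta$-Lipschitz on $[-M\eta,M\eta]$. With independent fair signs $\beta_i'$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E_E\Upsilon\le C\eta\,\mathbb E\sup_{y\in\mathcal U}\sum_{i\notin E}\beta_i'y_i\le C\eta\sqrt{\Gamma\operatorname{tr}R}\le C\Gamma\eta .$$
Also $|m_i(y_i)|\le Cy_i^2$ and $\sum_iy_i^4\le C\eta^2\Gamma$ on $\mathcal U$. By (A.1), $P_E(\Upsilon>M'\Gamma\eta)\le e^{-cM'^2\Gamma}$ for large $M'$. The claim follows from (A.3) and the Cauchy–Schwarz inequality.

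Proposition 5.3 and (A.2) now show that, for typical pairs,
$$\hat p(E,U)\ge\mu(E)p^*(U)\{1-C(\varepsilon+\varepsilon_E)\}.$$
The total variation distance equals $\sum_E\int(\mu p^*-\hat p)_+\,dU$, which is at most $C\varepsilon$. □

**Proof of Theorem 3.1 under A.3′.** Put $\Omega'=\Omega+\varrho F$ with $\varrho=n^{-A'}$, where $A'$ is large in terms of $A$. Primes will denote the corresponding objects. The first part applies to $\Omega'$, and $\varepsilon'\le C\varepsilon$.

The kernels $S'\preceq S$ commute. By the spectral construction in Section 2, their determinantal processes are within $\operatorname{tr}(S-S')\le n\varrho$ in total variation. The Gaussian laws in (3.1), including that of the added noise, have covariances at least $cn^{-A}I$. Their means and covariances change by at most $Cn^A\varrho$. For large $A'$, all these changes cost at most $C/n$. It remains to show that
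$$\hat K=\hat K'\quad\text{and}\quad\|\hat\theta-\hat\theta'\|\le n^{-A-1} \tag{A.4}$$
outside an event of probability $C(\varepsilon+e^{-cD})$.

Since $k\ge1$, we have $1-p_{i0}\ge c$. By the first part and the Bernoulli representation of the count, $N'\ge q+1$ and $\|\hat\theta'\|\le n^{A+2}$ outside an event of the required probability.

Call the points $(t_j,\varphi(t_j\pm))$ the corners of $\mathcal G$, and let $t=n^{-A-2}$. Fix $i$ and all responses other than $Y_i$. Let $\theta(a)$ minimize the primed criterion with its $i$th loss term replaced by $-a\theta_i$. Then $Y_i=\hat r_i'+\theta_i(\hat a_i')$.

Suppose that $\theta(a)$ and $\theta(\tilde a)$ have the same kink sets among the other indices, with at least $q$ points in all. They then agree in $q$ coordinates. Monotonicity of $\partial\rho$ gives
$$n^{-A}\|\theta(a)-\theta(\tilde a)\|^2\le(a-\tilde a)\{\theta_i(a)-\theta_i(\tilde a)\},$$
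so $|\theta_i(a)-\theta_i(\tilde a)|\le n^A|a-\tilde a|$.

The part of $\mathcal G$ within distance $t$ of a corner has length at most $Ct$. Partition it according to the kink sets of $\theta(a)$. On each piece with at least $q$ kink points, the map $(r,a)\mapsto r+\theta_i(a)$ is $(1+n^A)$-Lipschitz. The corresponding values of $Y_i$ therefore have total Lebesgue measure at most $Cn^At$. Since $f_i\le C$, a union bound shows that, outside a further event of probability $C/n$, no $(\hat r_i',\hat a_i')$ is within $t$ of a corner. In particular, every residual that is not at a kink is at distance at least $ct$ from all kinks.

Let $\tilde\theta$ minimize (1.2) subject to agreeing with $\hat\theta'$ on $\bigcup_j\hat K_j'$. Monotonicity gives
$$(\tilde\theta-\hat\theta')^T\Omega(\tilde\theta-\hat\theta')\le C\varrho\|\hat\theta'\|\,\|\tilde\theta-\hat\theta'\| .$$
Hence $\|\tilde\theta-\hat\theta'\|\le C\varrho n^{2A+2}$ and $\|\Omega\tilde\theta-\hat a'\|\le C\varrho n^{3A+2}$. For large $A'$, $\tilde\theta$ has the same kink sets as $\hat\theta'$, and on these sets $(\Omega\tilde\theta)_i$ is interior to the corresponding jump interval. Thus $\tilde\theta$ is an unconstrained minimizer.

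All minimizers of (1.2) share the same $\Omega\theta$. By the interior property they agree with $\tilde\theta$ on the kink sets, and by A.3′ they equal $\tilde\theta$. This proves (A.4). □

**Proof of Theorem 3.2.** Divide the indices into $n_1$ blocks of size $n_2$. Let $P_0$ be the orthogonal projection onto vectors that are constant on each block, and take $G=n^2P_0+n^{-3}I$. The orders of $D$ and $\ell$ are as stated, and (1.2) separates over the blocks.

With probability at least $c/\sqrt{n_2}$, exactly half of the errors in a given block are positive and all of them exceed $n^{-3}$ in modulus. On that block, $a_i=\operatorname{sign}(e_i)/2$ then gives $Ga=n^{-3}a$. This is the solution, and it interpolates no point of the block. Hence $\hat K$ misses some block with probability at least $c\min\{1,n_1/\sqrt{n_2}\}$.

By (2.2), $K$ misses a given block with probability at most $Cn^{-2}$. It misses some block with probability at most $C/n$, which is negligible in comparison. □

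**Proof of Corollary 3.3.** Choose $\sigma_n\to0$ so slowly that the bound in Theorem 3.1 still tends to zero. Take a maximal coupling of the two pairs in (3.1), and extend it to the variables that define them. With probability tending to one, $\hat K=K$ and
$$\hat\theta-\theta^*=\sigma_nR^{1/2}(\tilde g-g),$$
where each of $g,\tilde g$ is standard normal. Markov's inequality gives the first assertion. For the second, take $|y|_n=|w^Ty|$. □

**Proof of Corollary 3.4.** The set $\bigcup_jK_j$ is determinantal with kernel $S_+$. Its size is a sum of independent Bernoulli variables, with mean $\operatorname{tr}S_+$ and variance $s_n^2$. This proves (i).

In (ii), $S_+=S$. Put $D(y)=\operatorname{tr}\{e^y(\Omega+e^yI)^{-1}\}$ and $y_0=\log f(0)$. Then $D'(y_0)=s_n^2$ and $|D''|\le D'$. Hence $D(\cdot)$ is strictly increasing, and
$$D(y_0+x)-D(y_0)=s_n^2x\,e^{O(|x|)}\qquad(|x|\le1).$$
By (i), $\hat f$ exists with probability tending to one and $s_n\log\{\hat f/f(0)\}=(N-D)/s_n+o_p(1)$. The ratio $\|(\Omega+\hat fI)^{-1}w\|/\|Rw\|$ lies between 1 and $f(0)/\hat f$. Corollary 3.3 and the independence of $K$ and $\theta^*$ complete the proof. □

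## Appendix B: Proofs of the propositions in Section 5

**Proof of Proposition 5.1.** (i) Parametrize $\mathcal G$ by $r+a$. Both coordinates are nondecreasing Lipschitz functions of this parameter, with derivatives $r',a'$. Because (1.2) has a unique minimizer, $(r,a)\mapsto Y=r+Ga$ is a Lipschitz bijection from $\mathcal G^n$ onto $\mathbb R^n$. Its Jacobian is
$$\det\{\operatorname{diag}(r_i')+G\operatorname{diag}(a_i')\}=\sum_E\det G_E\prod_{i\in E}a_i'\prod_{i\notin E}r_i' .$$
Since $e_i=r_i+u_i$, the area formula shows that $(\hat r,\hat a)$ has law
$$\sum_E\det G_E\prod_{i=1}^nf_i(r_i+u_i)\prod_{i\in E}da_i\prod_{i\notin E}dr_i .$$
Let $\hat E$ indicate the term of this mixture, and label its points by their residuals. The measure $dr$ does not charge $\{r=t_j\}$, so $\hat K_j$ is almost surely the part of $\hat E$ labelled $j$. Given these variables, draw the $\hat\beta_i$ independently, with $P(\hat\beta_i=\pm1)=(1\mp\tanh u_i)/2$. Integrating the residuals over the two tails and using (2.2) gives (5.1).

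(ii) We have $\mathbb E_\emptyset l_i(u)=1$ and $\mathbb E_\emptyset a_il_i(u)=\mathbb E\varphi(e_i-u)$. Differentiation at zero gives $\mathbb E_\emptyset s_i=0$ and $\mathbb E_\emptyset a_is_i=\gamma_i$. The variable $s_i$ is $\beta_i$ plus a bounded function of $r_i$. Hence $\det\Sigma_i\ge v_i\ge c$, and $\Sigma_i\asymp I_2$.

Since $l_i(u)-1=-s_iu+O(u^2)$ has mean zero, $\mathbb E_\emptyset\log l_i(u)=-\mathcal I_iu^2/2+O(|u|^3)$. Take $m_i(u)=\log l_i(u)+s_iu-\mathbb E_\emptyset\log l_i(u)$. The bound on $m_i'$ holds because $(\log l_i)'$ is uniformly Lipschitz near zero. □

**Proof of Proposition 5.2.** (i) We have
$$2|s^TGa|\le s^TRs+\|Ga\|_\lambda^2=\sigma^2\|Qw\|^2,\qquad(Ga)^T\mathcal IGa\le C\|Ga\|_\lambda^2 .$$
Also $GR^{-1}G=G+GFG\asymp G+G^2$. These facts give the assertions about $B$. The bound on $H$ follows from $R\asymp G(I+G)^{-1}$ and the scalar inequality $(x+x^2)/(1+x+x^2)\le2x/(1+x)$. The determinant bound follows from
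$$\log\{1+C(x+x^2)\}\le C\frac{x}{1+x}\log n\qquad(0\le x\le n^A).$$

(ii) The affine map $w\mapsto w+\Sigma(0,u(w))=(a+Fu(w),\ s+\mathcal Iu(w))$ has determinant $\det(I+FG)$. Pulling $N(0,\Sigma)$ back through it gives the density $\mathcal L\mathcal N_\Sigma$. Thus, for some $Z=(Z^a,Z^s)\sim N(0,\Sigma)$,
$$W^*=Z-(Fu^*,\mathcal Iu^*),\qquad u^*=u(W^*)=b+RZ^a . \tag{B.1}$$
This identifies the law of $Ga^*$. Given $U^*$, the vector $W^*$ has precision $\Sigma^{-1}+B$, and (5.3) is Bayes' formula.

(iii) The Gaussian vector $z$ has mean $-(Fb,\mathcal Ib)$ and covariance $\operatorname{Cov}(W^*)-\Sigma+\Sigma H\Sigma$. By (B.1), part (i) and $R^2\preceq CR$, both components of $z_i$ have variance at most $CR_{ii}$. The centered Gaussian vector $u(z)-b=\mathbb E(u^*-b\mid U^*)$ has covariance at most $CR^2$, so $\mathbb E\|u(z)-b\|_\lambda^2\le CD$. Gaussian tail bounds give (5.4). □

Two lemmas prepare the proof of Proposition 5.3. Let $\Pi_Ew=G_{\cdot E}G_E^{-1}w_E$ be the kernel interpolant of $w$ on $E$, and let $G^E=(I-\Pi_E)G$ be the Schur complement. The first lemma is a variant of known identities for volume sampling and determinantal processes; see Dereziński and Warmuth (2017), and Fanuel, Schreurs and Suykens (2020) and the references there.

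**Lemma B.1.** *For $E\sim\mu$ and fixed $w\in\mathbb R^n$,*
$$\mathbb E\operatorname{tr}G^E\le CD,\qquad\mathbb E\|\Pi_Ew\|^2\le C(1+D)\|w\|^2 .$$

*Proof.* Ignore the labels. Conjugation by $F^{1/2}$ reduces the problem to $F=I$. For $i\notin E$ we have $\mu(E\cup\{i\})=\mu(E)G^E_{ii}$. Summing over $E$ and $i$ gives $\mathbb E\operatorname{tr}G^E=\mathbb E|E|=D$.

Put $\Psi(E)=w_E^TG_E^{-1}w_E$. Then $\Psi(E\cup\{i\})-\Psi(E)=(w-\Pi_Ew)_i^2/G^E_{ii}$, and therefore
$$\mathbb E\|w-\Pi_Ew\|^2\le\mathbb E\{|E|\Psi(E)\}.$$
Differentiating $\det\{I+t(G+xww^T)\}$ at $x=0$ gives
$$\sum_Et^{|E|}\det G_E\,\Psi(E)=\det(I+tG)\,t\,w^T(I+tG)^{-1}w .$$
Differentiating again at $t=1$ gives
$$\mathbb E\{|E|\Psi(E)\}=Dw^T(I+G)^{-1}w+w^T(I+G)^{-2}w\le(D+1)\|w\|^2 .\qquad\square$$

Let $W_i'$ be an independent copy of $W_i$, both under $P_\emptyset$. For $x\in\mathbb R^2$ put
$$\psi_i(x)=\tfrac12\mathbb E\{1-\cos x^T(W_i-W_i')\}.$$
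These functions are even and nonnegative, and they satisfy
$$\begin{gathered}\psi_i(x)\le\min\{\tfrac12,C|x|^2\},\qquad\nabla^2\psi_i(x)\succeq\Sigma_i-C\psi_i(x)I_2,\\ \psi_i(x+y)+\psi_i(x-y)\le2\psi_i(x)+2\psi_i(y).\end{gathered} \tag{B.2}$$
The last inequality follows from $(1-\cos\alpha)(1-\cos\alpha')\ge0$. For $x\in\mathbb R^n$ define
$$\mathcal E_0(x)=\tfrac12x^T(G+G^2)^{-1}x+\sum_i\psi_i(x_i,0).$$

The second lemma controls an entire level set of $\mathcal E_0$ by one probability measure. It is in the spirit of the structure results for large Fourier coefficients of Halász (1977) and Chang (2002). Its proof adapts the classical lower bound for the Gaussian measure of a shifted symmetric set.

**Lemma B.2.** *For $L\ge1$, let $\Xi$ have density proportional to $\exp\{-\mathcal E_0/(4L)\}$, and put $d_i=\mathbb E\psi_i(\Xi_i,0)$. Then $\sum_id_i\le CL\Gamma$. If $\mathcal S=-\mathcal S$ is a Borel set with $P(\Xi\in\mathcal S)\ge3/4$, then*
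$$\{\mathcal E_0\le4L\}\subset\mathcal S-\mathcal S .$$
*In particular, $\mathcal E_0(x)\le4L$ implies $\psi_i(x_i,0)\le16d_i$ for all $i$.*

*Proof.* With respect to $N(0,4L(G+G^2))$, the vector $\Xi$ has density $Z_0^{-1}\exp\{-\sum_i\psi_i(x_i,0)/(4L)\}$. By (B.2),
$$Z_0\ge\det\{I+C(G+G^2)\}^{-1/2}\ge e^{-C\Gamma}.$$
Jensen's inequality gives $\sum_id_i/(4L)\le-\log Z_0\le C\Gamma$.

Let $\nu$ be the density of $\Xi$, and let $\mathcal E_0(x)\le4L$. By symmetry and (B.2),
$$P(\Xi\in\mathcal S+x)=\int_{\mathcal S}\frac{\nu(y+x)+\nu(y-x)}2\,dy\ge\int_{\mathcal S}\sqrt{\nu(y+x)\nu(y-x)}\,dy\ge\frac3{4e}>\frac14 .$$
Hence $\mathcal S+x$ meets $\mathcal S$. For the last assertion, take $\mathcal S=\{y:\psi_i(y_i,0)\le4d_i\}$. □

**Proof of Proposition 5.3.** We repeatedly use that $\Gamma\eta$ and $\ell\Gamma^2$ are small, and that $\Gamma\le\sqrt n$.

*Step 1: Fourier representation.* Tilt $P_E$ by $\exp(z^T\Sigma^{-1}W)$. The logarithm of the normalizing constant is
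$$\tfrac12z^T\Sigma^{-1}z+O\{\|z\|_\infty(\|z\|^2+|E|)\}=\tfrac12z^T\Sigma^{-1}z+O(\Gamma\eta).$$
Let $\chi_i$ be the characteristic function of $W_i-z_i$ after tilting. Then $\mathbb E_E\Lambda_z(W)=e^{O(\Gamma\eta)}\mathcal J$, where
$$\mathcal J=\det(I+\Sigma B)^{1/2}\int\prod_i\chi_i(\xi_i)\,\mathcal N_B(\xi)\,d\xi=\mathcal N_H(0)\int e^{-\xi^TB^{-1}\xi/2}\prod_i\chi_i(\xi_i)\,d\xi . \tag{B.3}$$
Tilting changes each marginal law by a factor $1+O(\eta)$. Since $|\chi|\le\exp\{-(1-|\chi|^2)/2\}$,
$$|\chi_i(x)|\le\exp\{-(1-C\eta)\psi_i(x)\},\qquad i\notin E. \tag{B.4}$$

Define the energy $\mathcal E(\xi)=\frac12\xi^TB^{-1}\xi+\sum_{i=1}^n\psi_i(\xi_i)$. It does not depend on $E$ or $z$. For $\xi=(\xi^a,\xi^s)$, Proposition 5.2(i) and (B.2) give
$$\begin{gathered}\|\xi\|_\infty^2\le C\ell\,\xi^TH^{-1}\xi,\qquad\mathcal E_0(\xi^a)\le C\mathcal E(\xi),\\ \|\xi^s\|^2\le C\mathcal E(\xi),\qquad\|\xi^s\|_\infty^2\le C\ell\,\mathcal E(\xi).\end{gathered} \tag{B.5}$$

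*Step 2: reduction to peaks.* Choose $M_1$ so that $\det(I+\Sigma B)^{1/2}e^{-M_1\Gamma}\le1/n$. Split $\xi\sim N(0,B)$ as $\xi'+\xi''$, according to whether the eigenvalues of $B$ are at least 1 or less than 1. The first part has rank at most $CD$, and the second has covariance at most $CH$. Outside a set of probability $e^{-M_1\Gamma}$,
$$\xi'^TB^{-1}\xi'\le C\Gamma,\qquad\|\xi''\|^2\le C\Gamma,\qquad\|\xi''\|_\infty^2\le C\ell\Gamma .$$
If $\sum_i\psi_i(\xi_i)>(2M_1+1)\Gamma$, then (B.4) and $|E|\le2\Gamma$ give $\prod_i|\chi_i(\xi_i)|\le e^{-M_1\Gamma}$. These two exceptional sets contribute at most $2/n$ in absolute value to (B.3). Every other $\xi$ satisfies $\mathcal E(\xi')\le M_2\Gamma$ for a constant $M_2$.

By (B.2), there is $c_0>0$ such that $\psi_i(x)\ge x^T\Sigma_ix/4$ for $|x|\le c_0$. Let $y$ be the difference of two points of $\{\mathcal E\le M_2\Gamma\}$, and suppose that $\|y\|_\infty\le c_0$. Then $y^TH^{-1}y\le4\mathcal E(y)\le16M_2\Gamma$. By (B.5), $\|y\|_\infty^2\le C\ell\Gamma\le c_0^2/4$.

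Consequently, being within $c_0$ in maximum norm is an equivalence relation on this compact level set. It has finitely many classes, and each is compact. Choose a minimizer of $\mathcal E$ in each class and call it a *peak*. The origin is a peak. Every peak is a local minimizer of $\mathcal E$ on $\mathbb R^{2n}$, and distinct peaks are more than $c_0$ apart in maximum norm.

For a large constant $M_3$, put
$$\mathcal Y=\{y:\|y\|^2\le M_3\Gamma,\ \|y\|_\infty^2\le M_3\ell\Gamma\}.$$
Up to an error $2/n$, the integral (B.3) may be restricted to the disjoint sets $\zeta+\mathcal Y$, where $\zeta$ runs over the peaks. Since $\nabla\mathcal E(\zeta)=0$, the Hessian bound in (B.2) gives
$$\mathcal E(\zeta+y)\ge\mathcal E(\zeta)+\tfrac12y^TH^{-1}y-C\|y\|_\infty^2\{\mathcal E(\zeta)+\|y\|^2\}.$$
On $\mathcal Y$ the last term is $O(\ell\Gamma^2)$. By (B.4), the modulus of the integrand in (B.3) at $\zeta+y$, including the factor $\mathcal N_H(0)$, is at most
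$$C\exp\Big\{-\mathcal E(\zeta)+2\sum_{i\in E}\psi_i(\zeta_i)\Big\}\,\mathcal N_H(y)\prod_{i\in E}|\chi_i(\zeta_i+y_i)| . \tag{B.6}$$

*Step 3: the central peak.* For $\zeta=0$, the bound (B.6) is at most $C\mathcal N_H(y)$. At a cost of $C/n$ we may therefore restrict the integral to $\mathcal Y\cap\{\|y\|_\infty\le C\eta\}$. This set has $N(0,H)$-probability at least $1-C/n$. On it,
$$\log\chi_i(y_i)=-\tfrac12y_i^T\Sigma_iy_i+\begin{cases}O\{|y_i|(|y_i|^2+|z_i|^2)\},&i\notin E,\\ O(|y_i|),&i\in E.\end{cases}$$
The errors sum to $O(\Gamma\eta)$. The central peak thus contributes $1+O(\Gamma\eta)$.

*Step 4: scores that are not step functions.* In this case $\varphi'>0$ on a subinterval of $I_0$, where $f_i\ge c$. The Riemann–Lebesgue lemma and continuity give $\psi_i(x,0)\ge c$ for $|x|\ge c_0/2$, uniformly in $i$. By (B.5), a peak $\zeta$ has at most $C\Gamma$ coordinates with $|\zeta_i|>c_0$. Hence
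$$\zeta^TH^{-1}\zeta\le C\Gamma+C\Gamma\|\zeta\|_\infty^2\le C\Gamma+C\Gamma\ell\,\zeta^TH^{-1}\zeta .$$
It follows that $\|\zeta\|_\infty^2\le C\ell\Gamma$, and so $\zeta=0$. The proposition holds with $\varepsilon_E=0$.

*Step 5: step functions and the choice of $\varepsilon_E$.* Now every $i\in E$ has a label $j\ge1$. Under $P_E$, $a_i$ is uniform on $[\varphi(t_j-),\varphi(t_j+)]$ and independent of $s_i$. Both endpoints are atoms of $\varphi(e_i)$ with mass at least $c$, so $1-\cos(x\Delta_j)\le C\psi_i(x,0)$. Integrating the tilted uniform law gives
$$|\chi_i(x)|\le C\{\psi_i(x^a,0)^{1/2}+\eta\}/|x^a|,\qquad i\in E,\quad x=(x^a,x^s). \tag{B.7}$$

Let $T=2\pi/\Delta_1$, and let $\delta(x)\in(-T/2,T/2]$ be the residue of $x$ modulo $T$, applied coordinatewise to vectors. Then $\delta(x)^2\le C\psi_i(x,0)$ for all $i$.

Let $L$ run through $1,2,4,\dots$ up to $C\Gamma$, where the last level exceeds $\mathcal E_0(\zeta^a)$ for every peak. There are $O(\log n)$ levels. With $\Xi$ and $d_i$ from Lemma B.2 at level $L$, put
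$$\alpha_L=\sum_{i\in E}\sqrt{d_i},\qquad\alpha_L'=\sum_{i\in E}d_i,\qquad\omega_L=\mathbb E_\Xi\|\Pi_E\delta(\Xi)\|+\sqrt L\,(1+\operatorname{tr}G^E),$$
$$\varepsilon_E=\sum_L\big\{L^{-1/2}(\alpha_L\log n+\sqrt\ell\,\omega_L)+\alpha_L'\big\}.$$
Under $\mu$ we have $P(i\in E)=S_{ii}$ and $\sum_iS_{ii}^2\le\ell D$. Lemmas B.1 and B.2 therefore give
$$\mathbb E\alpha_L\le C\sqrt{\ell DL\Gamma},\qquad\mathbb E\alpha_L'\le C\ell L\Gamma,\qquad\mathbb E\omega_L\le C\sqrt L\,\Gamma .$$
Since $D\log n\le\Gamma$, each level contributes at most $C\Gamma\eta$ to $\mathbb E\varepsilon_E$. Hence $\mathbb E\varepsilon_E\le C\varepsilon$.

Fix $E$ with $\varepsilon_E$ small. By Lemma B.2 and (B.5), every peak satisfies
$$\sum_{i\in E}\psi_i(\zeta_i)\le C,\qquad\max_{i\in E}|\delta(\zeta_i^a)|<T/4 . \tag{B.8}$$
Define its *cell* $\kappa\in\mathbb Z^E$ by $T\kappa_i=\zeta_i^a-\delta(\zeta_i^a)$. By A.3 and the energy bound, $|\kappa_i|\le n^C$.

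*Step 6: each cell contains few peaks.* Consider the peaks in one cell with $\mathcal E_0(\zeta^a)\le L$. Subtract one of them from each, and let $\mathcal T\subset\mathbb R^n$ be the set of first components. Each $x\in\mathcal T$ has $\mathcal E_0(x)\le4L$, and $|x_i|<T/2$ for $i\in E$.

For $w\in\mathbb R^n$, apply Lemma B.2 to the symmetric set
$$\mathcal S=\Big\{y:\ \max_{i\in E}|\delta(y_i)|<T/4,\ \ |w^T\Pi_E\delta(y)|\le8\,\mathbb E|w^T\Pi_E\delta(\Xi)|\Big\}.$$
Its probability is at least $7/8-C\alpha_L'\ge3/4$. Thus $x=y-y'$ for some $y,y'\in\mathcal S$. For $i\in E$, the numbers $x_i$ and $\delta(y_i)-\delta(y_i')$ are congruent modulo $T$ and lie in $(-T/2,T/2)$, so they are equal. Since $\Pi_E$ uses only the coordinates in $E$,
$$\max_{x\in\mathcal T}|w^T\Pi_Ex|\le16\,\mathbb E|w^T\Pi_E\delta(\Xi)| .$$

To handle $(I-\Pi_E)x$, note that $x^T(G+G^2)^{-1}x\le8L$. The squared Hilbert–Schmidt norm of $(I-\Pi_E)(G+G^2)^{1/2}$ is
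$$\operatorname{tr}G^E+\operatorname{tr}(G^E)^2\le(1+\operatorname{tr}G^E)^2 .$$
Taking $w=g$ and adding the two parts, we obtain $\mathbb E\max_{x\in\mathcal T}g^Tx\le C\omega_L$.

On the other hand, if $y$ is the difference of two distinct peaks, then (B.5) gives $c_0^2\le C\ell(\Gamma+\|y^a\|^2)$. Distinct peaks therefore give points of $\mathcal T$ that are at least $c/\sqrt\ell$ apart. Sudakov's inequality (Ledoux and Talagrand, 1991) states that a $t$-separated finite set satisfies $t\sqrt{\log|\mathcal T|}\le C\,\mathbb E\max_{x\in\mathcal T}g^Tx$. Hence
$$\log|\mathcal T|\le C\ell\omega_L^2\le C\varepsilon_E^2L . \tag{B.9}$$

*Step 7: summation over the peaks.* Let $y\in\mathcal Y$, and let $\zeta$ be a peak with $\mathcal E_0(\zeta^a)\le L$ and cell $\kappa$. If $\kappa_i=0$, bound $|\chi_i(\zeta_i+y_i)|$ by 1. Otherwise $|\zeta_i^a+y_i^a|\ge T|\kappa_i|/2$, and (B.7) and Lemma B.2 give
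$$|\chi_i(\zeta_i+y_i)|\le C(\sqrt{d_i}+|y_i|+\eta)/|\kappa_i| .$$
The products of these bounds, summed over all cells with $|\kappa_i|\le n^C$, total at most
$$\prod_{i\in E}\{1+C(\sqrt{d_i}+|y_i|+\eta)\log n\}.$$
Multiply by the bound (B.9) on the number of peaks in a cell, and remove the term 1 assigned to the origin. Since $|E|\eta\log n\le2\varepsilon$, this gives
$$\sum_{\zeta\ne0:\ \mathcal E_0(\zeta^a)\le L}\ \prod_{i\in E}|\chi_i(\zeta_i+y_i)|\le\exp\Big\{C\varepsilon_EL+C\varepsilon+C\log n\sum_{i\in E}|y_i|\Big\}-1 .$$

Under $N(0,H)$, each coordinate has variance at most $C\ell$. Hölder's inequality and $|E|\sqrt\ell\log n\le2\varepsilon$ give
$$\mathbb E\exp\Big(C\log n\sum_{i\in E}|y_i|\Big)\le e^{C\varepsilon}.$$
Assign each nonzero peak to the least level $L$ with $\mathcal E_0(\zeta^a)\le L$. By (B.5), $e^{-\mathcal E(\zeta)}\le Ce^{-cL}$. By (B.6) and (B.8), the nonzero peaks contribute at most
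$$C\sum_Le^{-cL}\{e^{C(\varepsilon+\varepsilon_E)L}-1\}\le C(\varepsilon+\varepsilon_E)$$
in absolute value to (B.3). Together with Step 3, this proves the proposition. □
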